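# Telling Ambiguity Aversion from Pessimism in First Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-price auctions in which bidders hold several priors about the valuation distribution and have smooth ambiguity preferences. Existing identification results assume maxmin preferences, under which an ambiguity averse bidder cannot be told from a bidder with one wrong prior. We show that exogenous variation in the number of bidders nonparametrically separates the true distribution, the priors, their weights, the attitude toward risk and the attitude toward ambiguity. With at most $K$ priors, ordered by likelihood ratio, $4K^2$ numbers of bidders suffice and $K$ do not. Identification is global for analytic primitives, and it holds under a regularity condition for smooth ones. If beliefs are calibrated, three numbers of bidders suffice, and two under CRRA. If auctions of all sizes are observed, the set of priors may be infinite.

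## 1. Introduction

We ask whether bids in first-price auctions can show that bidders are uncertain about the valuation distribution and averse to that uncertainty. Aryal and Kim (2015) studied this question under maxmin expected utility (Gilboa and Schmeidler, 1989). They, and Aryal, Grundl, Kim and Zhu (2018), showed that with constant relative risk aversion (CRRA) and exogenous participation, bids identify the true distribution and the lower envelope of the bidders' priors. The latter paper reports evidence of ambiguity in timber auctions.

These results answer only part of the question. A maxmin bidder evaluates every bid with the lower envelope. She therefore bids exactly like an expected utility maximizer who is convinced that the envelope is the truth. What is identified is pessimism. It does not reveal whether bidders entertain more than one distribution, which ones they entertain, or whether they mind not knowing.

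We take up these questions in the smooth ambiguity model of Klibanoff, Marinacci and Mukerji (2005). Bidders have a set of priors, weights on them, a utility function $u$, and an index $\phi$ of ambiguity attitude. A linear $\phi$ gives Bayesian bidders, and a single prior gives the maxmin bidding equation. The data are those of Aryal and Kim: bid distributions from auctions of different sizes. We use no covariates, reserve prices or other auction formats, and we parametrize none of the primitives.

We obtain three results. First, if there are at most $K$ ordered priors, then $4K^2$ numbers of bidders identify the number of priors, their weights, and the coefficient of ambiguity aversion at zero. The beliefs may be entirely wrong. The same data identify the whole model when the primitives are analytic. When they are only smooth, the model is identified on any range of values, starting from the lowest, that meets a regularity condition. The number of auction sizes has to grow with $K$, since $K$ sizes are not enough.

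Second, suppose that the distribution varies across auctions and bidders' beliefs about it are correct. Then three numbers of bidders suffice for any $K$. Under CRRA two suffice, which is what the maxmin model requires.

Third, if the observed sizes satisfy $\sum 1/n=\infty$, the set of priors may be infinite. Even then no Bayesian bidder, whatever her utility and her beliefs over a compact set of smooth distributions, can imitate an ambiguity averse one.

The results rest on a difference in scale. A bidder with a low value $v$ and $n-1$ rivals wins with probability of order $v^{n-1}$ under every prior. Her attitude toward ambiguity acts on expected utilities that are at most this small, so its effect on her bid fades quickly as $n$ grows. The effect of her beliefs does not fade. The larger auctions therefore reveal values, beliefs and risk aversion, and the smallest auction reveals $\phi$.

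We borrow two ideas. Guerre, Perrigne and Vuong (2009) identify utility by matching bid quantiles across auction sizes and iterating toward the lowest bid. Aryal and Kim (2015) recover the CRRA coefficient from the slopes of the bidding strategies there. Both papers have bidders who act on one distribution.

Outside auctions, Polemarchakis, Selden and Song (2017) recover smooth ambiguity preferences from asset demand. Denti and Pomatto (2022) and Ozbek (2026) separate perception from attitude given a preference relation over acts. In those settings the payoffs are observed and the menu of choices is rich. In an auction the payoffs are latent, the odds are equilibrium objects, and each type makes one choice per auction size. Chen, Katuščák and Ozdenoren (2007) study auctions with ambiguity in the laboratory, where values are known. To our knowledge, no earlier paper identifies smooth ambiguity preferences from bids.

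Section 2 presents the model and the main identification result. Section 3 treats calibrated beliefs and infinite sets of priors, and Section 4 concludes.

## 2. Model and Identification

### 2.1. The model

One object is sold to $n\ge2$ bidders in a first-price auction with no binding reserve price. Private values are independent draws from $F_0$, which the bidders do not know. It is common knowledge that they regard the values as independent draws from one of the *priors* $F_1,\dots,F_K$, to which they give weights $\mu_1,\dots,\mu_K$. Each bidder revises the weights by Bayes' rule on seeing her own value, and never bids above it.

Suppose her rivals use an increasing strategy $\beta_n$. Up to a factor that does not depend on $x$, a bidder with value $v$ who bids $\beta_n(x)$ obtains
$$\sum_{j=1}^K\mu_jf_j(v)\,\phi\big(u(v-\beta_n(x))\,F_j(x)^{n-1}\big).\tag{1}$$
Throughout, *smooth* means $C^\infty$, endpoints included.

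**Assumption 1.** *The distributions $F_0,\dots,F_K$ have positive smooth densities on $[0,\bar v]$. The weights are positive and sum to one, and $(\log f_1)'<\dots<(\log f_K)'$ on $[0,\bar v]$.*

The truth need not be a prior or a mixture of priors. The lowest bid reveals the lowest value, so placing it at zero loses nothing. Let $h_j=f_j/F_j$ and $a_j=f_j(0)$, and write
$$e_j(v):=vh_j(v)=1+\eta_jv+\zeta_jv^2+O(v^3),\qquad \eta_j=f_j'(0)/(2a_j).$$
The ratio $F_{j+1}(v)/F_j(v)$ is an average of the increasing function $f_{j+1}/f_j$ over $[0,v]$, and it equals one at $\bar v$. Hence, for $0<v<\bar v$,
$$F_j>F_{j+1},\qquad h_j<h_{j+1},\qquad a_j>a_{j+1},\qquad\eta_j<\eta_{j+1}.\tag{2}$$

**Assumption 2.** *The utility $u$ is concave with $u(0)=0$ and $u'>0$, and $\lambda=u/u'$ extends smoothly to $[0,\infty)$. The index $\phi$ is smooth on $[0,\infty)$ with $\phi'>0$. Either $\phi$ is linear or $\phi''(0)\ne0$.*

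It follows that $\lambda(0)=0$ and $\lambda'\ge1$. Put $\rho=1/\lambda'(0)$ and $\theta=1-\rho\in[0,1)$, and write $\lambda(s)=se^{\ell(s)}/\rho$, where $\ell$ is smooth and $\ell(0)=0$. CRRA with coefficient $\theta$ is the case $\ell=0$.

Without changing preferences, we normalize $u(s)/s^\rho\to1$ as $s\to0$, $\phi(0)=0$ and $\phi'(0)=1$. Let $g=\log\phi'$. With one prior $\phi$ plays no role, and we take it to be linear.

**Assumption 3.** *The structure $S=(F_0,\{F_j,\mu_j\}_{j=1}^K,u,\phi)$ is the same for all $n$ in a set $N=\{n_1<n_2<\cdots\}$. Bids come from a symmetric equilibrium $\beta_n$ that is continuous and strictly increasing, and $C^1$ on $(0,\bar v]$. It satisfies $\beta_n(0)=0$ and $\beta_n(v)<v$ for $v>0$.*

The econometrician knows the bid distribution $G(\cdot|n)$ for each $n\in N$. Two structures are *equivalent* if they generate the same distributions. A feature is *identified* if it is shared by all equivalent structures that satisfy the maintained assumptions.

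For a markup $s$ and a value $v$, define
$$y_{nj}=u(s)F_j^{n-1},\qquad w_{nj}\propto\mu_jf_jF_j^{n-1}\phi'(y_{nj}),\qquad R_n=\sum_jw_{nj}h_j,$$
where the $w_{nj}$ sum to one over $j$. Unless we say otherwise, these are evaluated at the equilibrium markup $s_n(v)=v-\beta_n(v)$. We call the $y_{nj}$ *payoffs*. For real $n>\theta$, let
$$\sigma_n=\frac{\rho}{n-\theta},\qquad Z(n)=\sum_j\mu_ja_j^n,\qquad\omega_{nj}=\frac{\mu_ja_j^n}{Z(n)},\qquad\langle x\rangle_n=\sum_j\omega_{nj}x_j.$$

**Lemma 1.** *In equilibrium,*
$$\beta_n'=(n-1)\lambda(s_n)R_n,\tag{3}$$
*and $s_n\le C/(n-1)$ for a constant $C$. As $v\to0$,*
$$s_n=\sigma_nv+O(v^2),\quad s_n'=\sigma_n+O(v),\quad y_{nj}\sim\sigma_n^\rho a_j^{n-1}v^{n-\theta},\quad w_{nj}=\omega_{nj}+O(v).\tag{4}$$
*Suppose also that*

(M) *relative ambiguity aversion, $-y\phi''(y)/\phi'(y)$, is nondecreasing.*

*Then $\lambda(s)R_n$ is strictly increasing in $s$, and exactly one equilibrium as in Assumption 3 exists.*

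*Proof.* Equation (3) is the first-order condition of (1) at $x=v$. Since $\lambda(s)\ge s$ and $h_j\ge f_j$, it gives $s_n'\le1-(n-1)s_n\min_j\inf f_j$, which yields the bound.

Near zero we have $R_n=1/v+O(1)$ and $0<s_n<v$, so $s_n'=1-(n-1)s_n/(\rho v)+O(v)$. Multiplying by $v^{(n-1)/\rho}$ and integrating gives the first two statements in (4). The others follow, since $n-\theta>1$.

Under (M), the elasticity of $\phi'(y_{nj})$ with respect to $u(s)$ is nondecreasing in $j$. So a larger $s$ shifts weight toward larger $h_j$, and $\lambda(s)R_n$ is strictly increasing.

The right side of $s'=1-(n-1)\lambda(s)R_n$ is $C^1$ for $s\ge0$ and $v>0$. The solution with $s(r)=0$ stays in $0<s<v$ for $v>r$, and it increases as $r\downarrow0$. Its limit solves (3). The distance between two solutions is nonincreasing in $v$, so the solution starting at zero is unique, on every initial interval.

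Finally, the derivative of (1) in $x$ has the sign of
$$(n-1)\lambda(v-\beta_n(x))\sum_j\hat w_jh_j(x)-\beta_n'(x),$$
where the weights $\hat w_j$ are proportional to $\mu_jf_j(v)F_j(x)^{n-1}\phi'\big(u(v-\beta_n(x))F_j(x)^{n-1}\big)$. By Assumption 1 and (M), this expression is strictly increasing in $v$. It vanishes at $v=x$, so $x=v$ is optimal. Bids above $\beta_n(\bar v)$ are dominated. ∎

Condition (M) holds, for example, when $\phi$ is linear or $\phi(y)=1-e^{-y}$. We assume it only where we say so. With $K=1$ and $F_1$ the lower envelope, (3) is the bidding equation of Aryal and Kim (2015).

We will need the gradient of $\lambda(s)R_n$ with respect to $(s,f_1,\dots,f_K)$, holding the $F_j$ fixed. Divided by $\lambda(s_n)$, it is
$$J_n(v)=\left(\frac{\lambda'R_n+u\,\partial R_n/\partial u}{\lambda},\ \Big(\frac{w_{nj}(2h_j-R_n)}{f_j}\Big)_{j=1}^K\right).$$
By (4), as $v\to0$,
$$J_n(v)\operatorname{diag}(v^2,a_1v,\dots,a_Kv)\to(1/\sigma_n,\omega_{n1},\dots,\omega_{nK}).\tag{5}$$

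### 2.2. Too few numbers of bidders

We first show that beliefs and attitude can be confounded even if values and risk aversion are known.

**Proposition 1.** *Let $K\ge2$ and $|N|\le K$. There are two equivalent structures with $K$ priors that satisfy Assumptions 1–3 and (M), have the same $F_0$, $u$ and $\mu$, and have indices $\phi$ that differ at equilibrium payoffs.*

*Proof.* Start from any structure with $K$ priors and $\phi(y)=1-e^{-y}$. The generalized Vandermonde matrix $(a_j^n)_{n\in N,\,j\le|N|}$ is invertible. By (5), the Jacobian of $(R_n)_{n\in N}$ with respect to $(f_j)_{j\le|N|}$ is therefore invertible on some interval $(0,v_0]$ with $v_0<\bar v$.

Choose a compact interval $I\subset(0,\infty)$ strictly below all payoffs of types $v\ge v_0/2$. Choose linearly independent smooth functions $\chi_0,\dots,\chi_K$ supported in $I$. For $\varepsilon\in\mathbb R^{K+1}$, define $\phi_\varepsilon$ by $\log\phi_\varepsilon'=g+\sum_i\varepsilon_i\chi_i$.

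Keep the strategies $\beta_n$ and the priors $F_j$ with $j>|N|$ fixed. By the implicit function theorem, the equations (3) with index $\phi_\varepsilon$ then form a differential equation for the other priors. For small $\varepsilon$ it has a solution $F^\varepsilon$ on $[0,v_0]$ that equals the original priors $F$ near zero, where all payoffs lie below $I$. This solution depends continuously on $\varepsilon$ in $C^2$.

By invariance of domain, the map $\varepsilon\mapsto F^\varepsilon(v_0/2)\in\mathbb R^K$ is not injective on any ball. Choose small $\varepsilon\ne\varepsilon'$ with the same image. On $[v_0/2,v_0]$ the differential equation does not involve $\varepsilon$, so $F^\varepsilon=F^{\varepsilon'}$ there. Join both to $F$ with the same smooth cutoff inside that interval.

For small $\varepsilon$ and $\varepsilon'$, the two resulting structures satisfy Assumptions 1 and 2 and (M). By Lemma 1, both have equilibrium $\beta_n$ on $[0,v_0/2]$. Beyond $v_0/2$ their priors coincide, and by continuous dependence their payoffs stay above $I$. Their strategies thus solve the same equation from the same initial condition. Yet $\phi_\varepsilon'\ne\phi_{\varepsilon'}'$ on $I$, and every point of $I$ is an equilibrium payoff. ∎

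### 2.3. Identification

For primitives that are smooth but not analytic, we use the following condition. It concerns the true structure only. Call $\hat v\in(0,\bar v]$ *regular* if:

(R1) For each $v\in(0,\hat v)$, the vectors $J_n(v)$ with $n\in N$, $n>n_3$ and $\beta_n(v)>\max_{i\le3}\beta_{n_i}(v)$ span $\mathbb R^{K+1}$.

(R2) No point lies on all three of the curves $\{(s_{n_i}(v),y_{n_i1}(v)):0<v\le\hat v\}$, $i=1,2,3$.

**Proposition 2.** *Maintain Assumptions 1–3. Suppose either that there are at most $\bar K$ priors, where $\bar K\ge2$, and $|N|\ge4\bar K^2$, or that $N$ is infinite.*

*(a) The number of priors $K$, the weights $\mu$, $\theta$ and $\phi''(0)$ are identified.*

*(b) If the densities, $\lambda$ and $\phi$ are restricted to be real analytic, the whole structure is identified.*

*(c) Every sufficiently small $\hat v$ is regular. If $\hat v$ is regular, then $F_0$ and the $h_j$ are identified on $(0,\hat v]$. So are the $F_j$, unless $\phi$ is linear and $\hat v<\bar v$. The functions $u$ and $\phi$ are identified, respectively, on*
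$$\Big[0,\ \min_{i\le3}\max_{v\le\hat v}s_{n_i}(v)\Big]\quad\text{and}\quad\Big[0,\ \min_{i\le3}\max_{v\le\hat v}y_{n_i1}(v)\Big].$$

*(d) If $N$ is infinite, then $F_0,\dots,F_K$ are identified on their whole support, with no regularity condition. If in addition $u$ is restricted to be CRRA, then $\phi$ is identified at all equilibrium payoffs.*

Part (a) tells us whether bidders are uncertain about the distribution and whether they are averse to that uncertainty. It needs neither analyticity nor regularity.

*Proof.* We use the following classical bound (Pólya and Szegő, 1976, Part V, Problem 75).

**Lemma 2.** *Let $b_1,\dots,b_r$ be distinct positive numbers, and let $p_1,\dots,p_r$ be real polynomials of degree at most $d$, not all zero. Then $\sum_ip_i(x)b_i^x$ has fewer than $r(d+1)$ real zeros.*

Let $\tilde S$ be equivalent to $S$. If $N$ is infinite, take $\bar K=\max(K,\tilde K,2)$. In Steps 1–5 we keep only the $4\bar K^2$ smallest elements of $N$.

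**Step 1: comparing the two structures.** Let $V=\tilde F_0^{-1}\circ F_0$. Equivalence means that $\tilde\beta_n\circ V=\beta_n$. Differentiating at zero gives $n-\tilde\theta=V'(0)(n-\theta)$. Two values of $n$ then give $V'(0)=1$ and $\tilde\theta=\theta$.

The distributions $P_j=\tilde F_j\circ V$ satisfy Assumption 1 on $[0,\bar v]$. From now on, $\tilde a_j,\tilde e_j,\tilde\eta_j,\tilde\zeta_j,\tilde y_{nj},\tilde w_{nj}$ and $\tilde Z$ are computed from the $P_j$ and the markup $V-\beta_n$. An average $\langle\cdot\rangle_n$ of quantities with tildes uses the weights of $\tilde S$. Put
$$\delta(v)=V(v)/v-1,\qquad L=\tilde\ell-\ell,\qquad E_n=\sum_jw_{nj}e_j,\qquad\tilde E_n=\sum_j\tilde w_{nj}\tilde e_j.$$
The functions $\delta$ and $L$ are smooth and vanish at zero. Equating the two versions of (3) gives
$$\log(1+v\delta/s_n)+\tilde\ell(s_n+v\delta)-\ell(s_n)+\log\tilde E_n-\log E_n=0.\tag{6}$$

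**Step 2: the number of priors and their weights.** Since $y_{nj}=o(v)$, we have $w_{nj}\propto\mu_ja_j^n\,[1+(n+1)\eta_jv+o(v)]$. Hence
$$E_n=1+\langle\eta\rangle_nv+\big[\langle\zeta\rangle_n+(n+1)(\langle\eta^2\rangle_n-\langle\eta\rangle_n^2)\big]v^2+o(v^2).$$
The index $\phi$ does not appear. The terms of order $v$ in (6) give
$$\delta'(0)/\sigma_n+L'(0)\sigma_n+\langle\tilde\eta\rangle_n-\langle\eta\rangle_n=0,\qquad n\in N.$$
After multiplication by $(n-\theta)Z\tilde Z$, Lemma 2 applies with $r\le\bar K^2$ and $d=2$. So the equation holds for all real $n>\theta$. The averages are bounded, so letting $n\to\infty$ and $n\downarrow\theta$ gives $\delta'(0)=L'(0)=0$. Thus $\langle\tilde\eta\rangle_n=\langle\eta\rangle_n$ for all $n$, and in the limit $\tilde\eta_1=\eta_1$.

Let $\alpha=\delta''(0)/2$ and $\alpha'=L''(0)/2$. The terms of order $v^2$ now give
$$\alpha/\sigma_n+\alpha'\sigma_n^2+\langle\tilde\zeta\rangle_n-\langle\zeta\rangle_n+(n+1)\big(\langle\tilde\eta^2\rangle_n-\langle\eta^2\rangle_n\big)=0,\qquad n\in N.$$
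After multiplication by $(n-\theta)^2Z\tilde Z$, Lemma 2 applies with $d=3$, so all the polynomial coefficients vanish. The terms in $n^3$ give $\alpha/\rho+\langle\tilde\eta^2\rangle_n-\langle\eta^2\rangle_n\equiv0$. Letting $n\to\infty$ shows that $\alpha=0$, so the second moments agree as well.

Put $b_j=a_j/a_1$, $\nu_j=\mu_j/\mu_1$ and $\xi_j=\eta_j-\eta_1$. We have shown that the ratios
$$\frac{\sum_j\nu_j\xi_j^ib_j^n}{\sum_j\nu_jb_j^n},\qquad i=1,2,$$
are the same in both structures. Suppose the first $r\ge1$ triples $(b_j,\nu_j,\xi_j)$ agree. Subtract from each ratio the ratio formed from those $r$ triples, which tends to zero as $n\to\infty$. The remainder is zero if $K=r$, and otherwise it is asymptotic to $\nu_{r+1}\xi_{r+1}^ib_{r+1}^n$, with $\xi_{r+1}>0$. So either neither structure has another prior, or both do and the next triples agree. By induction, for some $c>0$,
$$\tilde K=K,\qquad\tilde\mu=\mu,\qquad\tilde a_j=ca_j.\tag{7}$$

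**Step 3: a linearization.** Let $d_j=\tilde e_j-e_j$, and put
$$\Delta_{nj}=\tilde g(c^{n-1}y_{nj})-g(y_{nj}),\qquad\kappa_{nj}=\omega_{nj}(\eta_j-\langle\eta\rangle_n).$$
For a smooth $\chi$ with $\chi(0)=0$, write $\chi^*(x)=\sup_{0<z\le x}|\chi(z)|/z$. Let $A=\delta^*+\sum_jd_j^*$. We claim that, as $v\to0$,
$$\frac{\delta}{\sigma_n}+L(s_n)+\sum_j\omega_{nj}d_j+v\sum_j\big(\kappa_{nj}+O(v)\big)\Delta_{nj}=O(v^2)\,[A(v)+L^*(s_n)].\tag{8}$$

By (4), the first three terms of (6) equal $\delta/\sigma_n+L(s_n)+O(v|\delta|)$. The last two equal $(\tilde E_n-E_n)(1+O(v))$, and
$$\tilde E_n-E_n=\sum_j\tilde w_{nj}d_j+\sum_j(\tilde w_{nj}-w_{nj})e_j.$$
By (4) and (7), the first sum is $\sum_j\omega_{nj}d_j+O(v^2A)$.

For the second sum, note that $\tilde w_{nj}\propto w_{nj}e^{z_j}$, where
$$z_j=\log\frac{\tilde e_j}{e_j}+n\log\frac{P_j}{cF_j}+\tilde g(\tilde y_{nj})-g(y_{nj}).$$
The pieces of $z_j$ are controlled by
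$$\log\frac{P_j}{cF_j}=\int_0^vd_j(x)\frac{dx}{x},\qquad\log\frac{\tilde u(s)}{u(s)}=\rho\int_0^s\big(e^{-\tilde\ell(x)}-e^{-\ell(x)}\big)\frac{dx}x,\qquad\log\frac{\tilde u(s_n+v\delta)}{\tilde u(s_n)}=O(|\delta|).$$
Therefore $z_j=\Delta_{nj}+O(v)[A(v)+L^*(s_n)]$, and in particular $z_j=O(v)$.

Now join the two weight vectors by the path $w_j(t)\propto w_{nj}e^{tz_j}$. Along it $w_j(t)=\omega_{nj}+O(v)$, so
$$\sum_j(\tilde w_{nj}-w_{nj})e_j=\int_0^1\sum_jw_j(t)\Big(e_j-\sum_iw_i(t)e_i\Big)z_j\,dt=v\sum_j\big(\kappa_{nj}+O(v)\big)z_j.$$
This proves (8).

If $K\ge2$, then (2) also gives
$$\kappa_{n1}<0,\qquad\sum_j\kappa_{nj}a_j^p<0\quad\text{for all }p>0,\tag{9}$$
because the sum is the covariance of an increasing and a decreasing sequence.

**Step 4: all Taylor coefficients agree.** Fix $k\ge1$. We first show that if
$$\alpha/\sigma_n+\alpha'\sigma_n^k+\langle\gamma\rangle_n=0\tag{10}$$
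for more than $K(K+1)$ values of $n$, then $\alpha=\alpha'=0$ and $\gamma=0$.

Multiply (10) by $(n-\theta)^k$ and differentiate in $n$. By Rolle's theorem, the derivative has at least $K(K+1)$ zeros in $n>\theta$. After multiplication by $Z^2/(n-\theta)^{k-1}$, it has the form in Lemma 2 with $r\le K(K+1)/2$ and $d=1$. So it vanishes identically, and (10) holds for all $n>\theta$. As in Step 2, $\alpha=\alpha'=0$. Then $\gamma=0$, because the $a_j$ are distinct.

Let $N'$ be $N$ with at most three elements deleted, so that $|N'|>K(K+1)$. Then:

(∗) If $v\Delta_{nj}=O(v^p)$ for all $n\in N'$ and all $j$, then $\delta$, $L$ and the $d_j$ are $O(v^p)$.

Indeed, suppose not. Let $k<p$ be the lowest order at which one of these functions has a nonzero Taylor coefficient. Call the coefficients of that order $\alpha$, $\alpha'$ and $\gamma_j$. Dividing (8) by $v^k$ and letting $v\to0$ gives (10) on $N'$, a contradiction.

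Next we determine $c$. Let $K\ge2$. Since $\Delta_{nj}=O(v^{n-\theta})$, we may apply (∗) with $N'=N\setminus\{n_1,n_2\}$ and $p=1+n_3-\theta$. For $n\in\{n_1,n_2\}$, divide (8) by $v^{1+n-\theta}$ to get
$$\big(c^{n-1}\tilde\phi''(0)-\phi''(0)\big)\sum_j\kappa_{nj}a_j^{n-1}=0.$$
By (9), $\phi''(0)=c^{n_1-1}\tilde\phi''(0)=c^{n_2-1}\tilde\phi''(0)$. Hence either $c=1$ or both indices are linear. They are also linear when $K=1$. In every case,
$$\Delta_{nj}=\psi(y_{nj}),\qquad\text{where }\psi=\tilde g-g.$$

Call a function *flat* if it is $O(x^p)$ at zero for every $p$. Suppose $\psi$ is not flat. Then $K\ge2$ and $\psi(y)\sim by^k$ for some $b\ne0$ and $k\ge1$. Apply (∗) with $N'=N\setminus\{n_1\}$ and $p=1+k(n_2-\theta)$. Dividing (8) for $n_1$ by $v^{1+k(n_1-\theta)}$ gives
$$b\sum_j\kappa_{n_1j}a_j^{k(n_1-1)}=0,$$
contrary to (9). So $\psi$ is flat. By (∗), so are $\delta$, $L$ and the $d_j$. Together with Step 1 and (7), this proves (a).

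**Step 5: the structures agree near zero.** Let $\Psi(y)=\sup_{[0,y]}|\psi|$. Choose constants with
$$\sigma_{n_3}<r<r'<\sigma_{n_2},\qquad n_1-\theta<p_1<p<p_2<n_2-\theta,$$
and $q\in(0,1)$ with $q>a_j/a_1$ for $j\ge2$. For small $v$, (4) gives:

- $s_n\le rv$ for $n\ge n_3$, while $s_{n_2}\ge r'v$ and $s_{n_2}$ is increasing;
- $y_{nj}\le v^{p_2}$ for $n\ge n_2$;
- $y_{n_11}\ge v^{p_1}$, and $y_{n_1j}\le qy_{n_11}$ for $j\ge2$.

Below, $C$ denotes constants, and all inequalities hold for small arguments.

By the result on (10), there is a set $B$ of $K+1$ numbers $n\ge n_3$ whose vectors $(1/\sigma_n,\omega_{n1},\dots,\omega_{nK})$ are linearly independent. Solve (8), for $n\in B$, for $\delta$ and the $d_j$. Divide by $v$, take suprema, and absorb the term $O(v)A(v)$ on the left. This gives
$$A(v)\le C\,[L^*(rv)+\Psi(v^{p_2})].\tag{11}$$

In the same way, (8) for $n_2$ gives $L^*(s_{n_2}(v))\le C[A(v)+\Psi(v^{p_2})]$. Hence
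$$L^*(r'v)\le C\,[L^*(rv)+\Psi(v^{p_2})].\tag{12}$$

If $K\ge2$, then (8) for $n_1$ and $\kappa_{n_11}\ne0$ give
$$|\psi(y_{n_11})|\le C\,[\Psi(qy_{n_11})+A(v)+L^*(v)].$$
Every small $y$ equals $y_{n_11}(v)$ for some $v\le y^{1/p_1}$, and $y^{p_2/p_1}\le qy$. Using (11), we obtain
$$\Psi(y)\le C\,[\Psi(qy)+L^*(y^{1/p_1})].\tag{13}$$
This holds trivially if $K=1$.

Put $\Theta(v)=L^*(v)+\Psi(v^p)$ and $\tau=\max(r/r',q^{1/p})<1$. Because $p_1<p<p_2$, inequalities (12) and (13) give $\Theta(v)\le C\,\Theta(\tau v)$. So $\Theta(v)\le C^i\Theta(\tau^iv)$ for every $i$, and the right side tends to zero because $\Theta$ is flat. Thus $\Theta=0$ near zero, and $A=0$ there by (11). We conclude that, near zero,
$$V(v)=v,\qquad P_j=cF_j,\qquad\tilde u=u,\qquad\tilde\phi=\phi.\tag{14}$$
For analytic structures these identities extend everywhere, and then $P_j(\bar v)=1$ forces $c=1$. This proves (b).

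**Step 6: continuation.** Small $\hat v$ satisfy (R1) by (5), the result on (10), and the fact that $\sigma_n$ decreases in $n$. They satisfy (R2) because $y_{n1}$ is of exact order $s_n^{n-\theta}$ near zero.

Fix $\hat v$. Let $[0,t]$ be the largest subinterval of $[0,\hat v]$ on which $V(v)=v$ and $P_j=cF_j$ for all $j$. Let $[0,\bar s]$ and $[0,\bar y]$ be the largest intervals, possibly unbounded, on which $\tilde u=u$ and $\tilde\phi=\phi$. All three are nondegenerate by (14). If $c\ne1$, the indices are linear and $\bar y=\infty$, and in that case $R_n$ is unchanged when all priors are multiplied by $c$.

*Claim.* Suppose the curve $(s_n(v),y_{n1}(v))$ first leaves the box $[0,\bar s]\times[0,\bar y]$ at some $v'<t$. Then it leaves through the corner $(\bar s,\bar y)$.

Suppose first that $s_n(v')<\bar s$. Then $y_{n1}(v')=\bar y$, so $c=1$ and $K\ge2$. Just beyond $v'$, the two versions of (3) can differ only through $\tilde\phi'(y_{n1})$ and $\phi'(y_{n1})$, since $y_{nj}<\bar y$ for $j\ge2$. By (2), $R_n$ is strictly decreasing in this quantity, so the two are equal. The values of $y_{n1}$ cover an interval to the right of $\bar y$, which contradicts the definition of $\bar y$.

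Suppose instead that $y_{n1}(v')<\bar y$. Just beyond $v'$, the two versions of (3) differ only through the utility function. This gives $|\tilde\lambda-\lambda|\le C|\tilde u-u|$ on an interval to the right of $\bar s$. Since $u'=u/\lambda$ and $\tilde u'=\tilde u/\tilde\lambda$, Gronwall's inequality yields $\tilde u=u$ there. This contradicts the definition of $\bar s$, and the claim follows.

Now let $\hat v$ be regular. By the claim and (R2), the curve of some $n_i$ with $i\le3$ stays in the box up to $t$. Suppose $t<\hat v$. Every $n$ admitted by (R1) at $t$ has $s_n(t)<\bar s$ and $y_{n1}(t)<\bar y$. Choose $K+1$ of them with independent $J_n(t)$.

Near $t$, the triples $(v,F,f)$ and $(V,P/c,P'/c)$ solve the same $K+1$ equations (3), and they agree at $t$. By the implicit function theorem, these equations express the value and the densities as a $C^1$ function of $v$ and the levels of the priors. Uniqueness for differential equations extends the agreement beyond $t$, a contradiction. So $t=\hat v$, and the curve of $n_i$ lies in the box throughout. If $\hat v=\bar v$, then $c=1$. This proves (c).

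Finally, let $N$ be infinite and $\hat v=\bar v$, and suppose $t<\bar v$. By Lemma 1, $s_n(t)$ and $y_{n1}(t)$ tend to zero as $n\to\infty$. The first entry of $J_n(t)$ tends to infinity. Since $R_n\to h_1$, the entry for $f_j$ is of exact order $(F_j(t)/F_1(t))^n$. These $K+1$ orders are distinct, so the $J_n(t)$ with $n$ arbitrarily large span $\mathbb R^{K+1}$. The preceding paragraph again gives a contradiction, so $t=\bar v$.

Under CRRA we have $\bar s=\infty$. The box then has no corner $(\bar s,\bar y)$, and by the claim no curve leaves it. This proves (d). ∎

## 3. Other Specifications of Beliefs

### 3.1. Calibrated beliefs

The count $4K^2$ is the cost of allowing bidders to be wrong. Say that beliefs are *calibrated* if, in each auction, nature draws $j$ with probability $\mu_j$ and then draws the values independently from $F_j$. Nobody observes $j$, and the marginal distribution of values is $F_0=\sum_j\mu_jF_j$.

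With linear $\phi$ this is a model of conditionally independent private values, as in Li, Perrigne and Vuong (2000). With concave $\phi$, bidders treat uncertainty about the distribution differently from risk, as in the compound-lottery experiments of Halevy (2007). The econometrician now observes the joint distribution of bids within an auction.

**Proposition 3.** *Maintain Assumptions 1–3, (M), calibration, and linear independence of the priors. No bound on $K$ is imposed.*

*(a) If $|N|=3$, then $K$, $\mu$, $\theta$ and $\phi''(0)$ are identified. If $\lambda$ and $\phi$ are restricted to be analytic, the whole structure is identified.*

*(b) Let $|N|=2$ and restrict $u$ to be CRRA. Suppose $G(\cdot|n_2)\le G(\cdot|n_1)$. Then $\theta$, $\mu$ and all the distributions are identified, and so is $\phi$ at all equilibrium payoffs.*

Part (b) has the data requirement of Aryal and Kim (2015) and needs no analyticity. Its last hypothesis says that bids rise with competition. This can fail under affiliation (Pinkse and Tan, 2005), but it can be checked in the data.

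*Proof.* Step 1 above is unchanged. In place of Step 2 we use a standard eigenvalue argument for mixtures; see Hu, McAdams and Shum (2013) for its use in auctions.

Some $n\in N$ is at least three. So the functions
$$T_2(x,x')=\sum_j\mu_jF_j(x)F_j(x'),\qquad T_3(x,x',x'')=\sum_j\mu_jF_j(x)F_j(x')F_j(x'')$$
are unchanged when $(\mu_j,F_j)$ is replaced by $(\tilde\mu_j,P_j)$. By linear independence, $K$ is the rank of $T_2$, so $\tilde K=K$. Choose $x_1,\dots,x_K$ such that the matrix $[T_2(x_i,x_k)]$ is invertible. Then $[T_3(x_i,x_k,x)]\,[T_2(x_i,x_k)]^{-1}$ has eigenvalues $F_1(x)\ge\dots\ge F_K(x)$. Hence $P_j=F_j$ everywhere, and $\tilde\mu=\mu$. In particular, $c=1$ and $d_j=0$.

Equation (10) now reads $\alpha/\sigma_n+\alpha'\sigma_n^k=0$. Two values of $n$ force $\alpha=\alpha'=0$. Under CRRA we have $L=0$, and one value is enough. So (∗) holds with $N'=N\setminus\{n_1\}$, and $\psi$, $\delta$ and $L$ are flat as in Step 4.

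Step 5 applies with $B=\{n_3\}$ in case (a). In case (b) it applies with $B=\{n_2\}$, and (12) is not needed. This gives (14), and with it the first statement in (a). Analytic preferences then agree everywhere. Since $\lambda(s)R_n$ is strictly increasing in $s$, equation (3) gives $V(v)=v$.

For (b), define $t$ and $\bar y$ as in Step 6, with $\hat v=\bar v$. Since $\bar s=\infty$, the claim there gives $y_{n_11}\le\bar y$ on $[0,t]$. Suppose $t<\bar v$. Then $s_{n_2}\le s_{n_1}$ and $F_1(t)<1$ imply $y_{n_21}(t)<\bar y$. Near $t$, equation (3) for $n_2$ thus involves the same strictly increasing function of the markup in both structures. So $V(v)=v$ beyond $t$, a contradiction. ∎

### 3.2. Infinitely many priors

We return to the setting of Section 2, where beliefs may be wrong, and we drop finiteness. Let $\mu$ be a probability measure on distributions. Its support $\mathcal F$ consists of distributions with positive densities and is compact in $C^\infty[0,\bar v]$. Sums over priors become integrals. Equation (3), the expansions of $s_n$ and the bound on $s_n$ hold with the same proof.

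Call $\mathcal F$ *ordered* if any two distinct members are ranked as in Assumption 1. Call it *uniformly analytic* if its densities extend to uniformly bounded holomorphic functions on a complex neighborhood of $[0,\bar v]$.

**Proposition 4.** *Let $\sum_{n\in N}1/n=\infty$, and let $\mathcal F$ be ordered and contain at least two priors. Let $\tilde S$ be any equivalent structure.*

*(a) Whether or not $\tilde{\mathcal F}$ is ordered, $\tilde F_0=F_0$, and $\tilde\lambda,\tilde\phi$ have the same Taylor series at zero as $\lambda,\phi$. In particular, if $\phi''(0)\neq0$, the bids cannot come from Bayesian bidders. If preferences are analytic in both structures, they coincide.*

*(b) If $\phi''(0)\ne0$ and both supports are ordered and uniformly analytic, then $\tilde\mu=\mu$.*

*Proof.* The bound on $s_n$ gives $\beta_n(v)\to v$ as $n\to\infty$, and likewise for $\tilde S$. So $V(v)=v$. As in Step 1, $\tilde\theta=\theta$.

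For a prior $F$, put $T=F(v)/v$, and define $e$, $a$ and $\eta$ as before. For real $n$, let
$$\mathcal E(n,v,\tau)=\frac{\int e^2\,T^n\phi'(\tau T^{n-1})\,d\mu}{\int e\,T^n\phi'(\tau T^{n-1})\,d\mu}.$$
Then $E_n=\mathcal E(n,v,\tau_n)$, where $\tau_n=u(s_n)v^{n-1}$ is of exact order $v^{n-\theta}$. Equation (6) becomes
$$L(s_n)+\log\tilde{\mathcal E}(n,v,\tilde\tau_n)-\log\mathcal E(n,v,\tau_n)=0.\tag{15}$$

Let $c_{ik}(n)$ be the coefficient of $v^i\tau^k$ in the Taylor series of $\mathcal E$ at $v=\tau=0$. Let $\mathcal H$ be the ring of entire functions $H$ such that, for some $C$,
$$|H(z)|\le C(1+|z|)^Ce^{C\operatorname{Re}z}\qquad\text{when }\operatorname{Re}z\ge0.$$
The Taylor coefficients of the numerator and denominator of $\mathcal E$ are integrals of polynomials in $n$ times $a^{n+k(n-1)}$. By compactness they belong to $\mathcal H$. Hence $Z^{i+k+1}c_{ik}\in\mathcal H$.

The zeros of a nonzero bounded holomorphic function on the right half-plane satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ (Rudin, 1987, Theorem 15.23, after a conformal map). So, as in the proof of Müntz's theorem, a member of $\mathcal H$ that vanishes at all large $n\in N$ is zero.

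We have $c_{00}=\tilde c_{00}=1$. Let $i\ge1$, and suppose that $L(s)=\alpha's^i+O(s^{i+1})$ and $\tilde c_{i'0}\equiv c_{i'0}$ for all $i'<i$. For $n\in N$ with $n>i+1$, the terms of order $v^i$ in (15) give
$$\alpha'\sigma_n^i+\tilde c_{i0}(n)-c_{i0}(n)=0.$$
After multiplication by $(n-\theta)^i(Z\tilde Z)^{i+1}$, the left side lies in $\mathcal H$, so it vanishes identically. Setting $n=\theta$ gives $\alpha'=0$, and then $\tilde c_{i0}\equiv c_{i0}$. By induction, $L$ is flat and all coefficients with $k=0$ agree. It follows that $\tilde\tau_n-\tau_n$ is flat in $v$.

Suppose some $\tilde c_{ik}\not\equiv c_{ik}$. Take the least such $k$, and then the least $i$. For $n\in N$ with $n>i+1$, the left side of (15) is
$$v^i\tau_n^k\,[\tilde c_{ik}(n)-c_{ik}(n)+o(1)].$$
So the difference vanishes at all large $n\in N$, and hence identically. This is a contradiction. Thus $\mathcal E$ and $\tilde{\mathcal E}$ have the same Taylor series for every real $n$.

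Now $\partial_v\mathcal E(n,0,\tau)$ is the mean of $\eta$ under weights proportional to $a^n\phi'(\tau a^{n-1})\,d\mu$. Differentiating at $n=1$ gives
$$\partial_n\partial_v\mathcal E(1,0,\tau)=\big(1+\tau g'(\tau)\big)\operatorname{Cov}(\eta,\log a),$$
where the covariance uses weights proportional to $a\,d\mu$. It is negative by (2). The constant term in $\tau$ shows that the covariance is the same in both structures. The other terms show that the Taylor series of $g$ is the same. This proves (a).

For (b), the functions $\mathcal E(n,v,0)$ and $\partial_\tau\mathcal E(n,v,0)$ are analytic in $v$. So they agree across the two structures on all of $[0,\bar v]$. Fix $v\in(0,\bar v)$, and let $\mathbb E$ denote expectation under the posterior, which is proportional to $f(v)\,d\mu$. With $m=n-1$, put
$$X(m)=\mathbb E[T^m],\qquad Y(m)=\mathbb E[eT^m]/X(m).$$
Since $eT=f$,
$$\mathcal E(n,v,0)=Y(m),\qquad\partial_\tau\mathcal E(n,v,0)=\phi''(0)\,\frac{X(2m)}{X(m)}\,[Y(2m)-Y(m)].$$
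By (2), $Y$ is strictly decreasing. So $X(2m)/X(m)$ is the same in both structures for all $m>0$. Multiplying these ratios at $m/2,m/4,\dots$ and using $X(0)=1$ shows that $X$ is the same.

The functions $X$ and $XY$ determine the posterior law of $F(v)$ and the conditional mean of $h(v)$ given $F(v)$. On an ordered compact support, $F(v)$ determines the prior, and $h(v)$ is a continuous decreasing function of $F(v)$. For each interior $v$, this function and its domain are therefore the same in both structures.

Fix an interior $v_0$, and take $F\in\mathcal F$ and $\tilde F\in\tilde{\mathcal F}$ with $F(v_0)=\tilde F(v_0)$. By what we have just shown, $(\log F-\log\tilde F)(h-\tilde h)\le0$ at every interior $v$. So $|\log F-\log\tilde F|$ is nonincreasing, and $F=\tilde F$ beyond $v_0$. By analyticity they agree everywhere. The two posteriors at $v_0$ thus coincide, and $\tilde\mu=\mu$. ∎

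### 3.3. Discussion

The results also identify the seller's revenue as a function of the reserve price. Under (M), the markup with reserve price $r$ is the solution of (3) with $s(r)=0$, and it lies below $s_n$. It therefore involves $u$ and $\phi$ only on ranges that are reached without a reserve. Wherever the primitives are identified on those ranges, so is the revenue function.

Our arguments rely on the behavior of bidders with low values, and they need priors whose densities are positive there. They establish what the bid distributions determine. They do not show that $\phi$ can be estimated precisely in samples of the usual size.

## 4. Conclusion

Under maxmin preferences, bids reveal the distribution that bidders act on but not why they act on it. We have shown that under smooth ambiguity preferences the same data separate the truth, the priors, their weights, risk aversion and ambiguity aversion. Large auctions reveal beliefs, because ambiguity attitude barely affects their low bids. Small auctions then reveal the attitude.

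Several questions remain. The number of auction sizes needed with $K$ priors lies above $K$, and our sufficient count is $4K^2$; we do not know the right order. We also do not know how far (R1) and (R2) can be weakened for smooth primitives and finite $N$. Finally, an application will require an estimator and a treatment of auction heterogeneity that bidders observe and the econometrician does not.
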